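# Some Markets Never Learn, Anonymously

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several groups of competitive Bayesian traders hold private signals that together determine the value of a security. Their orders are observed with noise. A trap is a public belief at which no informed trader wishes to trade, although the value is still uncertain. We compare a transparent market, which publishes each group's order flow, with an anonymous market, which publishes only the sum. The two have the same traps. For every security with distinct payoffs and almost every prior, the transparent market learns the value with probability one, because Bayesian updating preserves volume. In the anonymous market traps can attract. With two groups, it learns from almost every prior if and only if the security is separable. With any number of groups and almost every prior, it is sure to learn only if hill climbing from the prior finds the security's highest payoff.

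**Keywords**: Bayesian learning, learning traps, information aggregation, market transparency, separable securities.

## 1 Introduction

The value of an asset often depends on facts that no one person knows. Engineers know what a firm has built, retailers know what customers want, and the firm prospers if the two match. Markets are supposed to combine such facts in a price. There are examples in which they do not, but the arguments of Radner (1979) and Geanakoplos and Polemarchakis (1982) suggest that these are coincidences, which a small change in the prior removes. Those arguments require prices or announcements to be read with infinite precision. When there is noise, beliefs move gradually, and they might converge to the coincidence.

Loertscher and McLennan (2012) show that this can happen to a single decision maker. Near a belief at which her action is uninformative, her revisions are proportional to her distance from that belief, and the logarithm of the distance can drift to minus infinity. One of their motivations is the presumption that market equilibrium is the end point of learning. This paper asks whether markets fall into such traps. The answer depends on whether one can see where the orders come from.

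In our model each group of small traders knows one coordinate of the state, and trades on the gap between its forecast and the price. Each group's orders are mixed with noise. A transparent market displays these order flows separately, and an anonymous market displays their sum.

There are three main results. The first is that the transparent market learns the state from almost every prior, however many traps there are. The second is that, with two groups, the anonymous market learns from almost every prior only if there are no traps at all. Otherwise there is an open set of priors from which the price stays wrong forever with probability close to one. The third concerns any number of groups, and priors that may be far from every trap. A burst of buying moves beliefs along a path that climbs the price, typically to a local maximum of the payoff. For almost every prior, if this path misses the global maximum, then the anonymous market has a positive probability of never learning.

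The reason for the difference is roughly as follows. A trader's forecast does not depend on what the public believes about her own signal, since she knows it. When her order flow is displayed, the public revises its belief about her signal by an amount that depends only on its beliefs about the other signals. In log likelihood coordinates this is a shear. Shears preserve volume, so they cannot compress a set of priors of positive measure into a trap. When only the sum is displayed, one shock moves the beliefs about all the signals at once, along the gradient of the price. Near a trap this motion separates into geometric Brownian martingales, each of which converges to zero.

The study of rational incomplete learning in economics goes back to Rothschild (1974) and McLennan (1984). Among models with many agents, the closest precedent for our negative results is the confounded learning of Smith and Sørensen (2000). There, unobserved differences in tastes create a stable uninformative belief. Here all traders value the security alike, and hiding their identities changes only the stability of the uninformative beliefs. Our anonymous market also has the three features that Loertscher and McLennan leave for future work: normal shocks, a continuum of uninformative beliefs, and limits on the boundary of the simplex. Learning from a noisy aggregate of competitive actions is studied by Vives (1993).

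A second literature, following Aumann (1976) and McKelvey and Page (1986), asks when agreement implies that information has been pooled. DeMarzo and Skiadas (1998, 1999) introduced separability, which in our terms is the absence of traps. Ostrovsky (2012) proved that it guarantees aggregation by strategic traders, and that without it aggregation can fail at some prior. Feigenbaum et al. (2005) give a related characterization for Boolean securities. Aaronson (2005) shows that agreement is reached with messages of limited precision. Kong and Schoenebeck (2022) and Frongillo et al. (2023) show that agreement is accurate when signals are substitutes, and Galanis and Mikhalishchev (2026) restore aggregation by letting traders buy information. These guarantees of aggregation work by excluding traps. Ostrovsky asks what happens when traps exist but the prior is generic. We treat that question for price taking traders.

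The paper is organized as follows. Section 2 presents the model and states the results. Section 3 computes the derivative of the order flow at a trap and gives an example. Section 4 proves the first result. Conservation of volume is familiar from the deterministic replicator dynamics (Eshel and Akin (1983), Hofbauer and Sigmund (1998)), and the main difficulty here is that volume might be lost through the boundary of the simplex. Section 5 develops a version of the ratchet of Loertscher and McLennan and proves the second result. Section 6 combines the ratchet with a connectedness argument to prove the third. Section 7 concludes.

## 2 The Model

Let $\Theta=\Theta_1\times\dots\times\Theta_n$, where $n\ge2$ and each $\Theta_i$ is a finite set of at least two *signals*. A *security* is a function $X:\Theta\to\mathbb R$. Except in one example, we assume that its values are distinct. Let $\Omega$ be the set of probability measures on $\Theta$, and let $\Omega^\circ$ be the set of those with full support. A *prior* is an element of $\Omega^\circ$, and "almost every prior" refers to Lebesgue measure. A *box* is a nonempty product set $T=\prod_iT_i\subset\Theta$. Two states are *neighbors* if they differ in exactly one coordinate.

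The state $\tilde\theta$ is drawn from the prior $\omega_0$, and a unit mass of traders, called group $i$, observes $\tilde\theta_i$. At a public belief $\omega$ define

$$p=\mathbf E_\omega X,\qquad e_i(\theta_i)=\mathbf E_\omega(X|\theta_i),\qquad \phi_i(\theta_i)=e_i(\theta_i)-p,\qquad \phi(\theta)=\sum_i\phi_i(\theta_i).$$

Competitive market makers set the price $p$. A trader who buys at rate $x$ pays a flow cost $x^2/2$. She is risk neutral, sees her signal and the public history, and is too small to affect that history. However patient she is, she therefore buys at rate $\phi_i(\tilde\theta_i)$. The order flow of group $i$, including noise, is

$$dY_i=\phi_i(\tilde\theta_i)\,dt+dB_i,$$

where the $B_i$ are standard Brownian motions, independent of each other and of $\tilde\theta$.

In the *transparent market* the public observes $Y_1,\dots,Y_n$. Bayes' rule (e.g., Liptser and Shiryaev (2001)) gives

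$$\omega_t(\theta)\propto\omega_0(\theta)\prod_i\exp\Big(\int_0^t\phi_i(\theta_i)\,dY_i-\tfrac12\int_0^t\phi_i(\theta_i)^2\,ds\Big).\tag{1}$$

In the *anonymous market* the public observes only $\sum_iY_i$. Since $\mathbf E_\omega\phi=0$, Bayes' rule gives, after a linear change of time,

$$d\omega_t(\theta)=\omega_t(\theta)\phi(\theta)\,dW,\qquad\text{that is,}\qquad d\ln\omega_t(\theta)=\phi(\theta)\,dW-\tfrac12\phi(\theta)^2\,dt.\tag{2}$$

Here $W$ is the rescaled total order flow, which is a standard Brownian motion in the public filtration. As functions of the log likelihood ratios, the coefficients of (1) and (2) are bounded, as are their derivatives of every order. Each equation thus has a unique solution.

In both markets $\omega_t$ is a bounded martingale, so it has a limit $\omega_\infty$. We say that the market *learns* from $\omega_0$ if $p_t\to X(\tilde\theta)$ almost surely. Since payoffs are distinct, this holds if and only if $\omega_\infty$ is almost surely the point mass at $\tilde\theta$.

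Let

$$\Gamma(\omega)=\sum_i\mathbf E_\omega\phi_i^2=\mathbf E_\omega(X\phi).$$

This function extends continuously to $\Omega$. Its two expressions show that, in either market, orders are uninformative exactly when $\Gamma=0$. A *trap* is a belief at which $\Gamma=0$ and $X$ is not almost surely constant. The security is *separable* if there is no trap. This agrees with the definition in Ostrovsky (2012).

Our first main result is proved in Section 4.

**Theorem 1.** *The transparent market learns from almost every prior. From such a prior, almost surely, for every $\theta$,*

$$\lim_{t\to\infty}\frac1t\ln\omega_t(\theta)=-\frac12\sum_i\big(X(\theta_i,\tilde\theta_{-i})-X(\tilde\theta)\big)^2 .$$

Some priors must be excluded, since the prior could be a trap. In the anonymous market it is not enough to exclude a null set.

**Theorem 2.** *Let $n=2$. If $X$ is separable, the anonymous market learns from every prior. If $X$ is not separable, there is a number $v\notin X(\Theta)$ with the following property. For every $\varepsilon>0$ there is a nonempty open set of priors from which, with probability at least $1-\varepsilon$, the price in the anonymous market stays within $\varepsilon$ of $v$ forever.*

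The *climb* from a prior is the solution of $\dot\omega(\theta)=\omega(\theta)\phi(\theta)$ that starts there. It shifts weight toward the signals with higher forecasts, and along it $\dot p=\Gamma\ge0$.

**Theorem 3.** *Let $n$ be arbitrary. For almost every prior, if the anonymous market learns, then the climb from that prior converges to the point mass at the maximizer of $X$.*

Replacing $X$ by $-X$ leaves the law of (2) unchanged, so the reversed climb must also find the minimizer.

## 3 Computation at Traps and an Example

Two priors are in the same *class* if their ratio has the form $\prod_if_i(\theta_i)$. For instance, the priors with independent signals form a class. The transparent market and the climb never leave the class of the prior, but the anonymous market does.

Fix a prior $\bar\omega$ and a *base state* $\beta$. Let $J$ be the set of pairs $j=(i,\theta_i)$ with $\theta_i\ne\beta_i$, and let $D=|J|$. For $\ell\in[0,\infty)^J$ let

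$$\omega_\ell(\theta)\propto\bar\omega(\theta)\prod_{i:\,\theta_i\ne\beta_i}\ell_{(i,\theta_i)}.$$

This is a chart for those beliefs in the closure of the class that give $\beta$ positive probability. Each of them is supported on a box. We write $\lambda_j=\ln\ell_j$.

Each class has exactly one member that is constant on the set consisting of $\beta$ and its neighbors. We identify the set $\mathcal C$ of classes with the set of these members, for one fixed $\beta$. Then $(\bar\omega,\lambda)\mapsto\omega$ is a diffeomorphism from $\mathcal C\times\mathbb R^J$ to $\Omega^\circ$.

For $j=(i,\theta_i)$ put

$$\psi_j=e_i(\theta_i)-e_i(\beta_i),\qquad F_j(\ell)=\ell_j\psi_j(\ell).$$

The factor $\ell_j$ cancels from the conditional expectation $e_i(\theta_i)$. Hence all forecasts extend analytically to a neighborhood of $[0,\infty)^J$, and

$$\psi_{(i,\theta_i)}\text{ does not depend on any of the coordinates }\ell_{(i,\cdot)}.\tag{3}$$

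The traps in the chart are the zeros of $F$ other than the origin, and the climb is $\dot\ell=F(\ell)$.

Now let $\nu$ be a belief whose support is a box $T$ containing $\beta$. Let $J_T\subset J$ consist of the pairs with $\theta_i\in T_i$, and let $k=|J_T|$. Put $g(\nu)=(\psi_j)_{j\in J_T}$, and let $K(\nu)$ be the derivative of $g$ with respect to $(\lambda_j)_{j\in J_T}$. Write $1_j$ for the indicator of the signal $j$.

**Lemma 1.** *Suppose that $\nu$ is a trap with price $v$. Then $K(\nu)$ is similar to a real diagonal matrix and has trace zero. It has the same rank as the matrix with entries $\mathbf E_\nu[(X-v)1_j1_{j'}]$, $j,j'\in J_T$. If $\nu=\omega_\ell$, the eigenvalues of $DF(\ell)$ are those of $K(\nu)$ and the numbers $\psi_j(\ell)$, $j\notin J_T$.*

*Proof.* For $j=(i,\theta_i)$ we have $\partial p/\partial\lambda_j=\nu(\theta_i)\phi_i(\theta_i)$. Thus $\nabla p=\Sigma g$, where $\Sigma$ is block diagonal and its $i$th block is the covariance matrix of the indicators $1_{(i,\cdot)}$. This matrix is positive definite. At a trap $g=0$, so the Hessian of $p$ is $\Sigma K$, and $K$ is similar to a symmetric matrix. Its trace is zero by (3).

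Measuring $\lambda$ from $\nu$, we have

$$p-v=\frac{\mathbf E_\nu[(X-v)\exp\sum_j\lambda_j1_j]}{\mathbf E_\nu[\exp\sum_j\lambda_j1_j]}.$$

The numerator and its gradient vanish at zero, so the Hessian has the stated entries. Finally, $DF$ is block triangular. One diagonal block is similar to $K$, and the other is $\operatorname{diag}(\psi_j)_{j\notin J_T}$. □

The trap is *nondegenerate* if $K$ is nonsingular, and *flat* if $K=0$. These are properties of the Hessian of $p$, so they do not depend on the base state. A class is *regular* if $DF$ is nonsingular at every trap in its closure. Equivalently, each such trap is nondegenerate, and each signal outside its support has a forecast different from the price.

We use three standard facts (Bochnak et al. (1998)). Images of semialgebraic sets under semialgebraic maps are semialgebraic, such maps do not raise dimension, and a semialgebraic set is a finite union of smooth manifolds.

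**Lemma 2.** *The irregular classes form a semialgebraic subset of $\mathcal C$ of codimension at least one. The classes whose closure contains a flat trap form a semialgebraic subset of codimension at least two.*

*Proof.* Both sets are defined by polynomial conditions and quantifiers, so they are semialgebraic. Fix a box $T$ that supports a trap, and call group $i$ *active* if $|T_i|\ge2$. At least two groups are active, since a single active group would know the value of $X$.

We claim that $g$, as a function on all beliefs with support $T$, is a submersion at each trap $\nu$. If $\ln\nu$ moves in the direction $w$, then $e_i(\theta_i)$ changes at the rate $\zeta_i(\theta_i)/\nu(\theta_i)$, where $\zeta_i$ is the $i$th marginal of the signed measure $\zeta=\nu\,(X-v)\,w$. Any signed measures $\zeta_i$ of total mass zero are the marginals of some $\zeta$. At most one state has $X=v$. We can make $\zeta$ vanish there without changing its marginals, by adding a multiple of an alternating measure on a $2\times2$ sub-box. We can then solve for $w$. So each $e_i$ can be moved in any direction with mean zero, which proves the claim.

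By the parametric form of Sard's theorem, for almost every restriction $\bar\omega|_T$, all traps with support $T$ in the closure of the class are nondegenerate. They are then isolated in their face, hence countable. Given one of them and a signal $\theta_i\notin T_i$, the equation $e_i(\theta_i)=v$ is a nontrivial linear equation in the weights $\bar\omega(\theta_i,\theta_{-i})$, $\theta_{-i}\in T_{-i}$. These weights are not part of $\bar\omega|_T$. By Fubini's theorem the irregular classes form a null set, which gives the first assertion.

At a flat trap, Lemma 1 shows that $\nu\,(X-v)$ is orthogonal to every function of two coordinates. With two active groups this forces $X=v$ on $T$, which is impossible. With three or more, the functions of two coordinates span a space of dimension at least $k+4$. Multiplication by $X-v$ lowers this dimension by at most one. For fixed $v$ the flat traps therefore form a set of dimension at most $|T|-1-(k+3)$. Varying $v$ and moving within the class adds at most $k+1$ dimensions. Hence $\bar\omega(\cdot|T)$ lies in a set of codimension at least two. □

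**Example.** Let $\Theta_1=\Theta_2=\{-1,1\}$ and $X=\theta_1\theta_2$. The payoffs are not distinct, but the symmetry permits an explicit bound.

If $\omega(1,1)=\omega(-1,-1)$, then $e_1(x)=e_2(-x)$ for $x=\pm1$, so $\phi$ is equal at these two states. In the anonymous market their log likelihood ratio thus has drift and volatility bounded by a multiple of its absolute value, and it never changes sign. The same holds for the other two states. Consequently

$$|\omega_t(1,1)-\omega_t(-1,-1)|+|\omega_t(1,-1)-\omega_t(-1,1)|$$

is a martingale. It equals one at point masses, so its initial value bounds the probability that the state is identified. If the signals are independent and equal $1$ with probabilities $0.6$ and $0.55$, the bound is $1/5$.

On the other hand, every trap here has full support, and both off-diagonal entries of $K$ are nonzero. Every class is therefore regular. By Proposition 1 below, the transparent market identifies the state almost surely from almost every prior.

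## 4 Conservation of Volume

In this section the market is transparent. Fix a class, condition on the true state, and take that state as the base. Then (1) becomes

$$d\lambda_j=\psi_j\,dB_i-\tfrac12\psi_j^2\,dt,\qquad d\ell_j=F_j(\ell)\,dB_i,\qquad j=(i,\theta_i).\tag{4}$$

We use the stochastic form of Liouville's theorem (Kunita (1990, Chapter 4)). A Stratonovich equation on Euclidean space whose vector fields are bounded, with bounded derivatives of all orders, generates a flow of diffeomorphisms. If every field has divergence zero, then almost surely the flow preserves Lebesgue measure.

**Lemma 3.** *Almost surely, the maps $\lambda(0)\mapsto\lambda(t)$ preserve Lebesgue measure on $\mathbb R^J$.*

*Proof.* The field multiplying $dB_i$ moves only the coordinates $\lambda_{(i,\cdot)}$, and by (3) it does not depend on them. Its divergence is zero, as is its derivative along itself. So (4) is also a Stratonovich equation. By (3) the drift has divergence zero too. □

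This does not by itself rule out traps on the boundary. On the way to such a trap some coordinates of $\lambda$ go to $-\infty$, and expansion in those directions could offset contraction in the others. The next lemma limits that expansion.

**Lemma 4.** *Suppose that $F(\ell^*)=0$ and $DF(\ell^*)$ is nonsingular. Let $\xi_t=\ell(t)-\ell^*$ and $1<q<2$. Then $\int_0^\infty|\xi_t|^q\,dt<\infty$ almost surely on the event $\xi_t\to0$.*

*Proof.* Choose $r,c>0$ such that $|F(\ell)|\ge c|\ell-\ell^*|$ when $|\ell-\ell^*|\le r$. Fix an integer $t_0$, and let $\tau$ be the first time $t\ge t_0$ with $|\xi_t|\ge r$.

For $\varepsilon>0$ the Hessian of $(|\xi|^2+\varepsilon)^{q/2}$ is at least $q(q-1)(|\xi|^2+\varepsilon)^{q/2-1}I$. The process $\xi$ is a local martingale whose instantaneous covariance matrix has trace $|F|^2$. Itô's formula gives

$$\tfrac12q(q-1)c^2\;\mathbf E\int_{t_0}^\tau(|\xi_t|^2+\varepsilon)^{q/2-1}|\xi_t|^2\,dt\le(r^2+\varepsilon)^{q/2}.$$

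Letting $\varepsilon\to0$ shows that $\int_{t_0}^\tau|\xi_t|^q\,dt$ is almost surely finite. If $\xi_t\to0$, then $\tau=\infty$ for some $t_0$. □

**Proposition 1.** *In a regular class, $\ell(t)\to0$ almost surely, for almost every $\lambda(0)$.*

*Proof.* Each $\ell_j$ is a nonnegative local martingale, so it converges and has finite quadratic variation. The limit of $\ell(t)$ is therefore a zero of $F$. By regularity the zeros other than the origin are isolated, hence countable. Fix one of them, $\ell^*$, and let $E$ be the event $\ell(t)\to\ell^*$. It suffices to show that $\int\Pr_{\lambda(0)}(E)\,d\lambda(0)=0$.

Let $\psi_j^*=\psi_j(\ell^*)$ and $\alpha=1/(4D)$. For $t\ge1$, let $Q_t$ be the set of $\lambda\in\mathbb R^J$ such that, for each $j=(i,\theta_i)$,

$$|\lambda_j-\ln\ell_j^*|\le t^{-1/2}\quad\text{if }\ell_j^*>0,$$

$$\big|\lambda_j-\psi_j^*B_i(t)+\tfrac12(\psi_j^*)^2t\big|\le t^{\alpha}\quad\text{if }\ell_j^*=0 .$$

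This set depends on the noise but not on $\lambda(0)$. At least one coordinate is of the first kind, so its volume is at most $2^Dt^{-1/4}$.

Choose $q\in(1,2)$ with $1-1/q<\alpha$. Almost surely on $E$, Lemma 4 gives $\int_0^\infty|\xi_t|^2dt<\infty$, and Hölder's inequality gives $\int_0^t|\xi_s|\,ds=O(t^{1-1/q})$. By (4),

$$\lambda_j(t)-\psi_j^*B_i(t)+\tfrac12(\psi_j^*)^2t=\lambda_j(0)+\int_0^t(\psi_j-\psi_j^*)\,dB_i-\tfrac12\int_0^t\big(\psi_j^2-(\psi_j^*)^2\big)ds .$$

On $E$ both integrands are $O(|\xi_s|)$. The first integral thus converges and the second is $o(t^\alpha)$. So $\lambda(t)$ satisfies the conditions of the second kind for all large $t$.

The set of $t\in[N,2N]$ at which a condition of the first kind fails has measure $O(N\int_N^\infty|\xi_t|^2dt)$, which is $o(N)$. Therefore, almost surely,

$$1_E\le\liminf_{N\to\infty}\frac1N\int_N^{2N}1\{\lambda(t)\in Q_t\}\,dt .$$

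Integrate over the noise and over $\lambda(0)$. Fatou's lemma, Tonelli's theorem and Lemma 3 give

$$\int\Pr\nolimits_{\lambda(0)}(E)\,d\lambda(0)\le\liminf_{N\to\infty}\frac1N\int_N^{2N}\mathbf E\operatorname{vol}(Q_t)\,dt=0 .\qquad\square$$

*Proof of Theorem 1.* By Lemma 2 almost every class is regular. Apply Proposition 1 to each of the finitely many true states, and use Fubini's theorem on $\mathcal C\times\mathbb R^J$. This shows that the market learns from almost every prior. When $\ell(t)\to0$ we have $\psi_j\to\psi_j(0)=X(\theta_i,\tilde\theta_{-i})-X(\tilde\theta)$. Then (4) gives $\lambda_j(t)/t\to-\psi_j(0)^2/2$, and the stated rate follows. □

**Remark:** Proposition 1 is not special to markets. Replace $e_i$ by any real action that is a smooth function of the agent's signal and her own posterior, on the closed simplex. Then (3) still holds, and the proof is unchanged provided that $DF$ is nonsingular at the zeros of $F$. Sard's theorem, applied on each face, shows that this is so in any given class once almost any vector of signal specific constants is added to the actions. Thus generic complete learning does not require the agents to have a common objective.

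## 5 Bounds on Escape from a Trap

From now on the market is anonymous. We begin with a stability estimate for a perturbed linear equation. The construction of the Lyapunov function is standard (Khasminskii (2012)).

**Lemma 5.** *Let $K$ be similar to a nonsingular real diagonal matrix, and let $a>0$. There are $\delta_0,a_0,C>0$ with the following property. Suppose that $\eta>0$, $|g_0|\le\eta$, and, until a stopping time $\tau$,*

$$dg=(Kg+r)\,dW+r'\,dt,\qquad |r_t|,\,|r'_t|\le\delta_0|g_t|+\eta e^{-at}.$$

*Then $\Pr\big(\sup_{t\le\tau}e^{a_0t}|g_t|>x\eta\big)\le Cx^{-1/2}$ for all $x>0$.*

*Proof.* A change of basis affects only the constants, so let $K=\operatorname{diag}(\kappa_j)$. Put $z_t=(\eta e^{-at}/\delta_0,\,g_t)$, which is never zero. If $r=r'=0$, then $z_t=M_tz_0$, where $M_t$ is diagonal with entries $e^{-at}$ and $\exp(\kappa_jW_t-\kappa_j^2t/2)$. We have

$$\mathbf E|M_tz|^{1/2}\le|z|^{1/2}\Big(e^{-at/2}+\sum_je^{-\kappa_j^2t/8}\Big).$$

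Choose $t_1$ at which the last factor is at most $1/2$, and let $\Lambda(z)=\int_0^{t_1}\mathbf E|M_tz|^{1/2}dt$. This function is homogeneous of degree $1/2$. Away from the origin it is positive and $C^2$, because $M_t$ and $M_t^{-1}$ have all moments. For the unperturbed equation its drift is

$$\mathbf E|M_{t_1}z|^{1/2}-|z|^{1/2}\le-\tfrac12|z|^{1/2}.$$

Since $|r|,|r'|\le2\delta_0|z|$, homogeneity shows that the perturbation changes this drift by $O(\delta_0)|z|^{1/2}$. For small $\delta_0$ and $a_0$, the process $e^{a_0t/2}\Lambda(z_t)$ stopped at $\tau$ is therefore a nonnegative supermartingale. The maximal inequality gives the result. □

To apply this at the boundary we must control the unlikely signals. A trader with such a signal may explain the order flow by supposing that another unlikely signal offsets her own, and this changes her orders. We distinguish two kinds of unlikely signals.

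Let $T\subset U\subset\Theta$ be boxes, and let $\omega^*$ be a nondegenerate trap with support $T$ and price $v$. A signal of group $i$ is *inner* if it is in $T_i$, *middle* if it is in $U_i\setminus T_i$, and *outer* otherwise. If $U\ne\Theta$, we assume that there is a function $h(\theta)=\sum_ih_i(\theta_i)$ such that

$$h_i=0\text{ on }U_i\text{ for all }i,\qquad h\cdot(X-v)\ge2\text{ outside }U.\tag{5}$$

In that case let $L=\max_{i,\theta_i}|h_i(\theta_i)|$ and $R=\max X-\min X$, and put

$$c=\frac1{2nL^2R},\qquad b=\frac{c^2}{8\sqrt{|\Theta|}},\qquad\bar\gamma=\frac{\sqrt b}{2n}.$$

**Proposition 2.** *Let $\omega^N\to\omega^*$ be a sequence of priors such that:*

*(a) For each middle signal $\theta_i$, $\omega^N(\cdot|\theta_i)$ converges to a distribution on $T_{-i}$, and $\phi_i(\theta_i)$ converges to a number $\gamma_i(\theta_i)<0$.*

*(b) If $U\ne\Theta$, then every $\gamma_i(\theta_i)$ exceeds $-\bar\gamma$, and $\omega^N(\Theta\setminus U)/\min_{\theta\in U}\omega^N(\theta)\to0$.*

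*Then, in the anonymous market started at $\omega^N$, $\sup_{t\ge0}|\omega_t-\omega^*|\to0$ in probability as $N\to\infty$.*

*Proof.* We write $O_P(1)$ and $o_P(1)$ for quantities that are bounded in probability, or tend to zero in probability, as $N\to\infty$, uniformly over the times considered. We use two facts about integrands with $|f|\le A$.

First, for any $\kappa>0$, the exponential supermartingale shows that $\sup_t(|\int_0^tf\,dW|-\kappa t)$ exceeds $x$ with probability at most $2e^{-2\kappa x/A^2}$. Thus

$$\Big|\int_0^tf\,dW\Big|\le\kappa t+O_P(1).\tag{6}$$

Second, if $\int_0^\tau|f|\,dt=o_P(1)$, then $\sup_{t\le\tau}|\int_0^tf\,dW|=o_P(1)$, because the quadratic variation is $o_P(1)$.

Choose $\delta>0$ with $\gamma_i(\theta_i)\le-4\delta$ for all middle signals. Let $a=\min\{\delta^2/4,\,2b\}$, omitting the second term if $U=\Theta$. Let $m_t=\omega_t(\Theta\setminus T)$ and $\eta_N=|\omega^N-\omega^*|^{1/2}+1/N$. For a small $\rho>0$, let $\tau$ be the first time at which one of the following fails:

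(i) $|\omega_t-\omega^*|<\rho$;

(ii) $2\gamma_i(\theta_i)<\phi_i(\theta_i)<\gamma_i(\theta_i)/2$ for all middle signals;

(iii) $m_t<\eta_Ne^{-at}$.

For large $N$ all three hold at time zero. Take $\rho$ so small that (i) implies $|\phi_i|\le\delta/(2n)$ at inner signals. If $U\ne\Theta$, require also that (i) imply $|\phi_i|\le2\bar\gamma$ at inner signals and $|p-v|\le1/(nL)$. Step 3 adds one more requirement on $\rho$. All the estimates below are for $t\le\tau$.

*Step 1: states outside $U$.* This step is needed only if $U\ne\Theta$. Let $m'=\omega(\Theta\setminus U)$. Let $\phi_i'$ equal $\phi_i$ at outer signals and zero elsewhere, and put $\phi'=\sum_i\phi_i'$ and $\Gamma'=\sum_i\mathbf E_\omega(\phi_i')^2$. By (5) and the Cauchy–Schwarz inequality,

$$m'\le\mathbf E_\omega[h(X-p)]=\sum_i\mathbf E_\omega[h_i\phi_i']\le L\sqrt{n\,m'\,\Gamma'},$$

$$\Gamma'=\mathbf E_\omega[(X-p)\phi']\le R\sqrt{m'\,\mathbf E_\omega(\phi')^2}.$$

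Hence $\mathbf E_\omega(\phi')^2\ge4c^2m'$. Since $|\phi-\phi'|\le2n\bar\gamma=\sqrt b\le c$, it follows that

$$\sum_{\theta\notin U}\omega(\theta)\phi(\theta)^2\ge c^2m'.$$

By (2), the drift of $Z=\sum_{\theta\notin U}\sqrt{\omega(\theta)}$ is

$$-\tfrac18\sum_{\theta\notin U}\sqrt{\omega(\theta)}\,\phi(\theta)^2\le-\tfrac18c^2\sqrt{m'}\le-bZ.$$

So $e^{bt}Z_t$ stopped at $\tau$ is a supermartingale, and $m_t'\le O_P(1)\,m_0'e^{-2bt}$.

For $\theta\in U$ we have $\phi(\theta)^2\le b$, so (2) and (6) give $\omega_0(\theta)/\omega_t(\theta)\le O_P(1)e^{bt}$. Together with (b), this yields

$$m_t'\big/\min_{\theta\in U}\omega_t(\theta)=o_P(1).\tag{7}$$

*Step 2: states in $U\setminus T$.* Such a state has a middle signal and no outer one, so $\phi(\theta)\le-\delta$. By (2) and (6), $\omega_t(\theta)\le O_P(1)\,\omega_0(\theta)e^{-\delta^2t/4}$. Combining this with Step 1 and $m_0=o(\eta_N)$, we obtain

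$$m_t\le o_P(1)\,\eta_Ne^{-at}.\tag{8}$$

*Step 3: states in $T$.* Fix a base $\beta\in T$, and let $\nu_t=\omega_t(\cdot|T)$ and $g_t=g(\nu_t)$. The price and the forecasts of inner signals differ by $O(m)$ from their values under $\nu_t$. Hence $\phi_i=O(|g|+m)$ at inner signals. For $\theta\in T$, (2) gives

$$d\ln\frac{\omega(\theta)}{\omega(\beta)}=\Big(\sum_{i:\,\theta_i\ne\beta_i}g_{(i,\theta_i)}+O(m)\Big)dW+O(|g|^2+m)\,dt.$$

Since $g$ is a smooth function of these log ratios, Itô's formula gives

$$dg=\big(K(\nu_t)g+O(m)\big)dW+O(|g|^2+m)\,dt.$$

Moreover $|g|+|K(\nu_t)-K(\omega^*)|=O(\rho)$. None of the implied constants depends on $N$ or on small $\rho$. By Lemma 1 and (iii), Lemma 5 applies when $\rho$ is small enough, with $\eta$ a fixed multiple of $\eta_N$. It gives $|g_t|\le O_P(1)\,\eta_Ne^{-a_0t}$. Consequently

$$\int_0^\tau|\phi_i(\theta_i)|\,dt=o_P(1)\quad\text{for every inner signal.}\tag{9}$$

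By (2), $\ln\omega_t(\theta)$ changes by $o_P(1)$ for each $\theta\in T$. With (8), this gives

$$|\omega_t-\omega^*|=o_P(1).\tag{10}$$

*Step 4: forecasts of middle signals.* Fix a middle signal $\theta_i$. Choose $\theta^\circ\in\{\theta_i\}\times T_{-i}$ with positive weight under the limit in (a). For $\theta\in U$ with the same $i$th coordinate, put $\chi=\phi(\theta)-\phi(\theta^\circ)$. Then

$$d\ln\frac{\omega(\theta)}{\omega(\theta^\circ)}=\chi\,dW-\tfrac12\chi\,\big(\phi(\theta)+\phi(\theta^\circ)\big)\,dt.$$

If $\theta_{-i}\in T_{-i}$, then $\chi$ involves only inner signals, and by (9) the log ratio changes by $o_P(1)$. Otherwise $\chi\le-\delta$ and $\phi(\theta)+\phi(\theta^\circ)\le-2\delta$, so the drift is at most $-\delta^2$. In that case the ratio starts at $o(1)$ by (a), and it remains $o_P(1)$ by (6). States outside $U$ are negligible by (7). Thus $\omega_t(\cdot|\theta_i)$ stays within $o_P(1)$ of the limit in (a), and by (10),

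$$\phi_i(\theta_i)=\gamma_i(\theta_i)+o_P(1).\tag{11}$$

If $\tau<\infty$, one of the inequalities (i)–(iii) is an equality at time $\tau$. By (8), (10) and (11), the probability of this tends to zero. The conclusion now follows from (10). □

The hypotheses are unaffected if $\omega^N$ is replaced by any prior in the open set

$$O_N=\{\omega\in\Omega^\circ:|\omega(\theta)/\omega^N(\theta)-1|<1/N\text{ for all }\theta\}.$$

The conclusion therefore holds uniformly over priors in $O_N$.

*Proof of Theorem 2.* By (2), $dp=\Gamma\,dW$. Since $p$ is bounded, $\int_0^\infty\Gamma^2dt<\infty$, and so $\Gamma(\omega_\infty)=0$ almost surely. If $X$ is separable, $\omega_\infty$ is thus a point mass. It is the conditional distribution of $\tilde\theta$ given the public history, so the market learns.

Suppose that $X$ is not separable. Call the elements of $\Theta_1$ rows and those of $\Theta_2$ columns. For $v\notin X(\Theta)$, define a directed graph on the rows and columns. It has an arc from row $x$ to column $y$ if $X(x,y)>v$, and an arc from $y$ to $x$ otherwise.

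If $\omega$ is a trap with price $v'$, the weights $\omega\,|X-v'|$ form a nonzero flow that is balanced at every vertex. So the graph has a cycle for $v$ near $v'$. It has none for $v<\min X$, and its arcs reverse one at a time as $v$ rises. Hence there is a state $(x_0,y_0)$ such that the graph is acyclic just below $X(x_0,y_0)$ and has a cycle just above. Fix $v$ just above.

Order the vertices so that all arcs of the acyclic graph point forward. At $v$, the only backward arc goes from $y_0$ to $x_0$, and there is a forward path from $x_0$ to $y_0$ with at least three arcs. Consecutive rows can be permuted, as can consecutive columns. We may therefore assume that $x_0$ is immediately followed by a column $y_1$, and that $y_0$ is immediately preceded by a row $x_1$. The forward path shows that $y_1$ precedes $x_1$.

Let $T=\{x_0,x_1\}\times\{y_0,y_1\}$. Let $U$ be the box formed by the rows and columns in the interval from $x_0$ to $y_0$. The function $X-v$ is positive at $(x_0,y_1)$ and $(x_1,y_0)$, and negative at the other two states of $T$. So the belief $\omega^*$ on $T$ proportional to $1/|X-v|$ is a trap with price $v$. Raising the weight of either column moves the forecasts of the two rows in opposite directions, and likewise with rows and columns exchanged. Thus $K$ has zero diagonal and nonzero off-diagonal entries, and the trap is nondegenerate.

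Let $\pi$ be the signed distance, in the ordering, from a vertex to the interval that defines $U$. It is negative before the interval and positive after it. Outside $U$, the number $\pi(y)-\pi(x)$ is nonzero and has the sign of $X(x,y)-v$. A large multiple of it satisfies (5).

A middle row $x$ has $X(x,y_1)<v<X(x,y_0)$, and a middle column $y$ has $X(x_1,y)<v<X(x_0,y)$. For small $\gamma\in(0,\bar\gamma)$, we can therefore assign to each middle signal a positive distribution on the other group's two inner signals under which its forecast is $v-\gamma$. Let $\omega^N$ be proportional to the following weights:

- $\omega^*$ on $T$;
- $1/N$ times the assigned distributions, at states with one middle and one inner signal;
- $1/N^2$ at states with two middle signals;
- $1/N^3$ outside $U$.

Then (a) and (b) of Proposition 2 hold. For large $N$, the set $O_N$ has the required property. □

## 6 Hill Climbing

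A *peak* is a state whose payoff exceeds those of all its neighbors. The *basin* of a peak is the set of priors whose climb converges to the point mass there.

We need two classical results. The first is the inequality of Łojasiewicz (1984): if $P$ is real analytic near $z^*$, there are $c>0$ and $\sigma\in(0,1)$ such that $|\nabla P|\ge c|P-P(z^*)|^\sigma$ near $z^*$.

The second follows from the center-stable manifold theorem (Shub (1987)). Suppose that a smooth vector field has a zero at which its derivative has a positive eigenvalue. Then the zero has a neighborhood such that the points whose forward orbits stay in it form a null set. Its use in part (c) below follows Kleinberg et al. (2009).

**Lemma 6.** *(a) Every climb converges to a trap or to the point mass at a peak. (b) The basin of each peak is open in $\Omega^\circ$ and meets every class. (c) If the closure of a class contains no flat trap, then almost every prior in the class is in the basin of a peak.*

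*Proof.* The closure of a class is compact. Take a limit point $\ell^*$ of a climb, in a chart containing it, and use the coordinates $z_j=\sqrt{\ell_j}$. The price is analytic in $z$. For $j=(i,\theta_i)$ we have

$$\frac{\partial p}{\partial z_j}=\frac{2\,\omega(\theta_i)\phi_i(\theta_i)}{z_j},\qquad\dot z_j=\tfrac12z_j\big(\phi_i(\theta_i)-\phi_i(\beta_i)\big).$$

Near $\ell^*$, the numbers $\omega(\theta_i)/\ell_j$ and $\omega(\beta_i)$ are bounded above and away from zero. So $|\nabla p|^2$ and $|\dot z|^2$ are both $O(\Gamma)$, and $\dot p=\Gamma$ is at least a positive multiple of $|\nabla p|\,|\dot z|$.

The price increases to its value $p^*$ at $\ell^*$. Unless the climb is stationary, Łojasiewicz's inequality gives

$$|\dot z|\le-C\frac{d}{dt}(p^*-p)^{1-\sigma}$$

near $\ell^*$. Once the climb is close enough to $\ell^*$, it therefore cannot leave this neighborhood, and its remaining length is finite. It converges to $\ell^*$, which must be a zero of $F$.

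If the limit is a point mass, take that state as the base. Then $\dot\lambda_j=\psi_j\to\psi_j(0)\ne0$, while $\lambda_j\to-\infty$. Hence $\psi_j(0)<0$ for all $j$, which says that the state is a peak. This proves (a).

At a peak, all the $\psi_j$ are negative and bounded away from zero on a small cube $[0,r)^J$, uniformly over nearby classes. Climbs that enter the cube converge to the peak. Continuous dependence on the initial point gives (b).

At a trap that is not flat, $K$ is nonzero, is diagonalizable over the reals, and has trace zero. By Lemma 1, $DF$ has a positive eigenvalue. Countably many of the neighborhoods described above cover the traps. A climb that converges to a trap stays in one of them from some integer time on. Its initial point therefore lies in a countable union of diffeomorphic images of null sets, which proves (c). □

Let $x$ be the vector of log likelihood ratios of all states against a fixed state. In Stratonovich form, (2) is $dx=V_0(x)\,dt+V(x)\circ dW$, where $V$ is the vector field of the climb. A *controlled path* is a solution of

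$$\dot x=V_0(x)+u(t)V(x),$$

where $u$ is piecewise constant with finitely many switches. It is *rational* if the values and switching times of $u$ are rational. Since the fields and their derivatives are bounded, the support theorem of Stroock and Varadhan (1972) applies. On any finite time interval, the support of the law of the belief process, in the uniform topology, is the closure of the set of controlled paths from the prior.

Let $\mathcal N$ be the set of priors that are in an irregular class and whose climb converges to a trap.

**Lemma 7.** *For almost every prior, no rational controlled path from that prior meets $\mathcal N$.*

*Proof.* There are countably many rational controls, so fix one, and let $\Psi_t$ be its flow. Let $d=\dim\Omega$. By Lemma 2, the irregular classes form a finite union of manifolds $M\subset\mathcal C$ of positive codimension. Let $\mathcal N_M=\mathcal N\cap(M\times\mathbb R^J)$.

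We claim that $\mathcal N_M\times[0,\infty)$ has $d$-dimensional measure zero. If $M$ has codimension at least two, this holds for reasons of dimension. If $M$ has codimension one, Lemma 2 shows that almost every class in $M$ has no flat trap. The claim then follows from Lemma 6(c) and Fubini's theorem.

The priors whose path meets $\mathcal N_M$ form the image of $\mathcal N_M\times[0,\infty)$ under the locally Lipschitz map $(x,t)\mapsto\Psi_t^{-1}(x)$. This image is null. □

*Proof of Theorem 3.* Take a prior as in Lemma 7. Suppose that the market learns, but that the climb from the prior does not converge to the point mass at the maximizer $\bar\theta$ of $X$.

The state $\bar\theta$ has positive probability. So at some finite time $t_1$ the price exceeds the second highest payoff with positive probability. By the support theorem and continuity in the control, there is a rational controlled path $x(\cdot)$ from the prior whose price at $t_1$ exceeds that payoff.

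We claim that the climb from some point $x(t_0)$ of this path converges to a trap. If not, the path is covered by the basins of the peaks. These are open and disjoint, so the path lies in one of them. The price rises along a climb, so the basin containing $x(t_1)$ is that of $\bar\theta$. But $x(0)$ is not in that basin. This proves the claim.

Let $\omega^*$ be this trap and $T$ its support, and let $\omega^N$ be the point reached at time $N$ by the climb from $x(t_0)$. Since $x(t_0)\notin\mathcal N$, its class is regular, and $\omega^*$ is nondegenerate.

Consider a signal $j=(i,\theta_i)$ outside $T$, in a chart based in $T$. The formula for $\omega_\ell$ shows that $\omega^N(\cdot|\theta_i)$ converges to a distribution on $T_{-i}$. The order $\phi_i(\theta_i)$ converges to the value of $\psi_j$ at the trap, which is nonzero by regularity. This value is negative, because $\dot\lambda_j=\psi_j$ along the climb and $\lambda_j\to-\infty$.

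Proposition 2 therefore applies with $U=\Theta$. For large $N$, from every prior in $O_N$, beliefs stay bounded away from all point masses with probability at least $1/2$.

Finally, follow the controlled path until $t_0$, and then use the control $u=A$ for a time $N/A$. As $A\to\infty$ the end point tends to $\omega^N$. By the support theorem, the belief process enters $O_N$ with positive probability. By the Markov property, the market does not learn, which is a contradiction. □

If $X$ has a second peak, Theorem 3 and Lemma 6(b) show that the anonymous market fails to learn from almost every prior in an open set that meets every class. The transparent market learns from almost all of these same priors.

The condition in Theorem 3 can become very demanding as the market grows. Suppose that the groups come in pairs with binary signals, that $X$ is a sum of one payoff function for each pair, and that the prior is a product over pairs. Draw the payoffs and the prior of each pair independently from a fixed positive density. The climb then runs separately in each pair. In each pair it almost surely ends at a peak, and with positive probability this is not the highest one. So, with probability exponentially close to one in the number of pairs, the prior has a neighborhood in which the anonymous market fails to learn from almost every prior.

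## 7 Concluding Remarks

We have compared two markets with the same traders, the same noise, and the same uninformative beliefs. When the source of each order flow is displayed, these beliefs can be ignored for generic priors, and full revelation is the outcome of learning. When only the total is displayed, they can capture the market from open sets of priors. The price then settles, and informed trading dies out, while the traders jointly know that the price is wrong.

The analysis has several limitations. Theorem 2 is an exact characterization only for two groups. For larger numbers, Theorem 3 gives a necessary condition for learning. We have not shown that it is sufficient, and its proof gives no useful lower bound on the probability of failure.

Our traders are price takers. A large trader would consider what the public believes about her own signal, so (3) would fail, and with it our proof that volume is conserved.

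Finally, there are intermediate disclosure rules, under which the order flows of some groups are pooled and others are displayed. It would be useful to know how little must be disclosed for the conclusion of Theorem 1 to hold.
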